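# Off-Policy Risk Assessment without the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected return of a policy can often be estimated from logged data without importance weights that grow exponentially in the horizon $H$. The known ways of doing so rely on linearity of expectation, and do not apply to the return distribution or to risks such as CVaR. We give a model-free estimator of the return CDF that avoids the exponential cost on arbitrary state spaces, provided the transitions are noisy. Suppose that action probability ratios are at most $w$, that each transition has maximal correlation at most $q<1$, and that state density ratios are known up to an error $\chi\le1$. We prove that the minimax number of trajectories needed for sup-norm error $\epsilon$, and hence for assessing all Lipschitz risks simultaneously, is
$$\widetilde\Theta\left(\frac1{\epsilon^2}\min\left\{w^H,\ \Big(\frac{1+\chi\sqrt H}{\epsilon}\Big)^{\kappa}\right\}\right),\qquad \kappa=\frac{\log w}{\log(1/q)},$$
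when the state ratios and the mixing time of the logs are bounded. With exact ratios, the horizon enters only through logarithms. In that case the lower bound holds separately for every continuous risk that is not a function of the mean. Without noise, each such risk needs order $w^H/\epsilon^2$ trajectories, although the mean remains easy.

## 1 Introduction

A course of treatment, a tutoring program and a series of recommendations each consist of many decisions. Before changing the policy that makes them, one would like to know how often the total outcome will be poor, using only the records of the current policy. For contextual bandits, Huang, Leqi, Lipton and Azizzadenesheli [7] reduced this task to a single estimation problem. A sup-norm estimate of the reward CDF gives simultaneous estimates of all *Lipschitz risks*, which include CVaR, variance and many distortion risks. They asked for an extension to Markov decision processes (MDPs).

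The extensions that followed [2, 8] reweight whole trajectories. If each action has importance weight up to $w$, they can require order $w^H$ trajectories over a horizon of $H$ steps. This is the *curse of horizon*.

For the expected return there are two well-known remedies. One reweights each step by the ratio of the marginal state distributions [10, 19]. The other assumes that the system forgets its past, and reweights only the last few actions [6]. Both work because the mean of a sum is determined by the laws of its terms. The CDF of the return depends on the joint law of all $H$ rewards, and logs of moderate size never show the target policy acting for $H$ steps in a row.

In this paper we determine the cost of overcoming this obstacle.

1. **Short stretches determine the return distribution.** If transitions are noisy, the laws of reward sums over at most $\ell$ consecutive steps determine the characteristic function of the return up to $O(q^\ell)$. The constant does not depend on $H$ (Theorem 4.1). No normal approximation is involved, and the rewards may be sparse, discounted or of very different sizes.

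2. **An optimal estimator.** Our estimator stitches together short reweighted stretches of the logs (Theorem 5.1). It uses no value function or model of the dynamics. Its sample complexity has the optimal exponents in the accuracy, the horizon and the error of the state ratios (Theorem 6.3). Under a stronger noise condition, it has polynomial sample complexity with no information about the states (Corollary 5.2).

3. **The usual remedies do not suffice.** Exact state ratios alone remove the curse only for functions of the mean (Theorem 6.2). Adding fast mixing of the states is still not enough, even if the states are i.i.d. (Proposition 6.1). Some randomness must remain in the transition after the reward is revealed.

## 2 Related Work

Importance sampling and doubly robust estimators of the reward CDF were developed in [2, 7, 8], and used for policy learning in [16]. Huang et al. [8] also prove a lower bound in terms of the second moment of the trajectory weight, over a general class of MDPs. Theorem 6.2 holds for each risk separately, on instances where the two policies have identical state distributions. Polynomial guarantees for return distributions are known for finite state spaces [13, 22] and for function classes satisfying a Bellman completeness condition [18]. We assume neither.

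For the mean, marginal state ratios were introduced in [10, 19] and combined with value functions in [9]. Yuan et al. [21] combine a state ratio with several action ratios, as our windows do. The closest work is that of Hu and Wager [6]. They find the minimax rate for the long-run *mean* reward of a partially observed MDP under overlap and a one-step contraction condition. Their exponent balances $q^\ell$ against $w^\ell$, as ours does. Their estimator adds up per-step estimates, which is not possible for a CDF.

Our main tool is classical. The coefficients $K_{ij}$ of Section 4 are Boolean cumulants [15], also called centered moments, and bounds on them in terms of mixing coefficients appear in Saulis and Statulevičius [14]. The idea of learning such a kernel from short runs and truncating it is the transfer tensor method of quantum dynamics [1]. Lemma 4.2 is a relative of estimates used in local limit theorems for Markov chains [12]. To our knowledge, the horizon-free truncation and variance bounds, and the resulting minimax rates, are new.

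We also use standard blocking [20], and the common device of hiding latent states in a large state space (see, e.g., [5]). Theorem 6.2 is related to the principle that only the mean is insensitive to the dependence between summands [17]. Proposition 6.1 adapts the familiar parity example from the study of bounded independence [4].

## 3 Problem Setting

We consider an MDP with horizon $H$ and standard Borel state and action spaces. At step $h$, the policy draws $A_h$ given $S_h$, and the environment draws $(R_h,S_{h+1})$ given $(S_h,A_h)$. Policies and transitions may depend on $h$. Write $Y_h=(S_h,A_h,R_h)$, which is a Markov chain.

We observe $n$ independent trajectories of a known behavior policy $\beta$. Our goal is the CDF $F$ of the return $Z=\sum_hR_h$ under a target policy $\pi$. Rewards are nonnegative integers, and $Z\in\{0,\dots,N-1\}$ under $\pi$. Our bounds depend only logarithmically on $N$, so real-valued rewards can be handled by rounding (Remark 6.1).

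**Assumption 1 (Overlap).** For some $w>1$, we have $\pi_h(\cdot|s)\le w\,\beta_h(\cdot|s)$ for all $h$ and $s$. We write $w_h=\frac{d\pi_h}{d\beta_h}(A_h|S_h)$.

**Assumption 2 (Noisy Transitions).** For some $q\in(0,1)$, all $h<H$ and all square-integrable $f$,
$$\operatorname{Var}_\pi\big(\mathbb E_\pi[f(S_{h+1})\mid Y_h]\big)\le q^2\operatorname{Var}_\pi f(S_{h+1}).$$

We put $\gamma=1-q$ and $\kappa=\log w/\log(1/q)$. Assumption 2 says that the maximal correlation between $Y_h$ and $S_{h+1}$ is at most $q$.

The assumption holds with $q=\sqrt{q_0}$ if the conditional laws of $S_{h+1}$, given any two values of $Y_h$, are within total variation $q_0<1$ ([3]; see also Appendix B.4). One example is $S_{h+1}=f_h(S_h,A_h)+\text{noise}$, where the $f_h$ are unknown and uniformly bounded in Euclidean norm, and the noise is standard Gaussian and independent of $Y_h$. Here $q$ does not depend on the dimension.

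**State ratios.** Let $d_h^\pi$ and $d_h^\beta$ be the laws of $S_h$ under the two policies. The estimator receives functions $\bar u_h$ with values in $[0,1]$, with $\bar u_1\equiv1$ and $\mathbb E_\beta\bar u_h(S_h)\ge1/B$. They model $d^\pi_h/d^\beta_h$ up to scale. Let $\bar d_h$ be the probability measure proportional to $\bar u_hd_h^\beta$. The quality of the model is described by a number $\chi$ such that
$$\big\|\bar d_h/d_h^\pi-1\big\|_{L^2(d_h^\pi)}\le\chi\quad\text{for all }h.$$
Exact ratios bounded by $B$ give $\chi=0$. The choice $\bar u_h\equiv1$ needs no knowledge of the states, and has $B=1$.

**Mixing time of the logs.** Let $\tau\ge1$ be such that, under $\beta$ and for all $h,k\ge1$, the joint law of $(Y_1,\dots,Y_h)$ and $(Y_{h+k},\dots,Y_H)$ is within total variation $e^{1-k/\tau}$ of the product of their laws. The value $\tau=H$ is always valid.

As in [7], a risk functional $\rho$ is *$L_\rho$-Lipschitz* if $|\rho(F)-\rho(F')|\le L_\rho\|F-F'\|_\infty$. We write $n^*(\epsilon)$ for the least $n$ at which some estimator achieves $\|\widehat F-F\|_\infty\le\epsilon$ with probability at least $3/4$ on every instance with the given parameters. The symbols $\widetilde O$ and $\widetilde\Theta$ hide constants and powers of logarithms of the parameters. These constants and powers depend only on $w$ and $q$.

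## 4 The Memory of the Return

This section concerns the target policy alone, and all expectations are under $\pi$. Proofs are in Appendix A.

### 4.1 Defining the Memory Kernel

Fix a frequency $\lambda\in\mathbb R$. For $0\le i\le j\le H$, define
$$g_h=e^{\mathrm i\lambda R_h},\qquad G_{ij}=\prod_{h=i+1}^jg_h,\qquad M_{ij}=\mathbb E\,G_{ij}.$$
Set $M_{ij}=0$ for $i>j$. Then $M$ is upper triangular with unit diagonal, and its corner $M_{0H}$ is the characteristic function $\phi(\lambda)$ of the return. Entries near the diagonal involve only a few steps, so they can be estimated off-policy.

**Definition 4.1 (Memory Kernel).** The memory kernel is $K=I-M^{-1}$. Equivalently, $K$ is strictly upper triangular and $M_{ij}=\sum_{l=i}^{j-1}M_{il}K_{lj}$ for $i<j$.

For example, $K_{h-1,h}=\mathbb Eg_h$ and $K_{h-1,h+1}=\mathbb E[g_hg_{h+1}]-\mathbb Eg_h\,\mathbb Eg_{h+1}$. By triangularity, $K_{ij}$ depends only on the entries $M_{lp}$ with $i\le l\le p\le j$.

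The entries of $M$ need not decay away from the diagonal, but those of $K$ do. Let $s_h=(1-|\mathbb Eg_h|^2)^{1/2}$ be the standard deviation of $g_h$, and set $s_0=s_{H+1}=0$.

**Lemma 4.1 (Decay of Memory).** *For $j-i\ge2$, we have $|K_{ij}|\le s_{i+1}\,q^{j-i-1}s_j$.*

### 4.2 Truncating the Memory

Let $\widetilde K$ be $K$ with all entries $j-i>\ell$ set to zero, and let $\widetilde M=(I-\widetilde K)^{-1}$. The matrix $\widetilde M$ is determined by the laws of reward sums over at most $\ell$ consecutive steps.

Truncation makes an error at each of the $H$ steps, so one might expect a total error of order $Hq^\ell$. However, errors arise only at steps where $g_h$ fluctuates, and those same steps damp the characteristic function.

**Lemma 4.2 (Damping).** *For $i\le j$, we have $|M_{ij}|\le\exp\big(-\frac{\gamma}{16}\sum_{h=i+1}^js_h^2\big)$.*

The two effects cancel.

**Theorem 4.1 (Horizon-Free Truncation).** *If $\ell\ge1$ and $q^\ell\le\gamma^2/36$, then for every $\lambda$ and all $i,j$,*
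$$|\widetilde M_{ij}-M_{ij}|\le\frac{36\,q^\ell}{\gamma^2},\qquad \sum_ls_l^2\,|\widetilde M_{lj}|^2\le\frac{72}{\gamma}.$$

The second inequality will keep the statistical error horizon-free as well.

## 5 Off-Policy CDF Estimation

### 5.1 The Stitched Estimator

The estimator has three positive integer parameters: a memory length $\ell$, a burn-in $b$ and a batch size $m$. *Window $j$* consists of steps $t_j+1,\dots,j$, where $t_j=\max\{j-\ell-b,0\}$. Let $L=\ell+b+\lceil\tau\log(eHn^2)\rceil$.

**Algorithm 1 (Stitched CDF Estimation).**

1. **Sample windows.** Split the trajectories into $L$ groups of size $\lfloor n/L\rfloor$. For each $j\le H$, go through group $j\bmod L$. Using independent coins, accept window $j$ of each trajectory with probability
$$\bar u_{t_j+1}(S_{t_j+1})\prod_{h=t_j+1}^{j}\frac{w_h}{w}.$$
Keep the first $\ell^2m$ accepted copies. If there are too few for some $j$, output an arbitrary CDF.

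2. **Estimate the memory.** For each $i,j$ with $1\le j-i\le\ell$, and each $l\in\{i,\dots,j-1\}$, set aside a separate batch of $m$ copies of window $j$. Form an upper triangular matrix $\widehat M^{ij}$ with unit diagonal, indexed by $\{i,\dots,j\}$, whose $(l,p)$ entry is the average of $G_{lp}$ over batch $l$. Put $\widehat K_{ij}=-\big((\widehat M^{ij})^{-1}\big)_{ij}$. All other entries of $\widehat K$ are zero.

3. **Stitch.** Put $\widehat\phi_0=1$ and $\widehat\phi_j=\sum_{i<j}\widehat\phi_i\widehat K_{ij}$. Let $\widehat\phi(\lambda)$ be the projection of $\widehat\phi_H$ onto the closed unit disc.

4. **Invert.** Run steps 2 and 3 at $\lambda_k=2\pi k/N$ for $1\le k<N$, set $\widehat\phi(\lambda_0)=1$, and compute
$$\widehat F_0(t)=\operatorname{Re}\frac1N\sum_{k=0}^{N-1}\widehat\phi(\lambda_k)\sum_{z=0}^te^{-\mathrm i\lambda_kz},\qquad t=0,\dots,N-1.$$
As in [7], output the running maximum of $\widehat F_0$ clipped to $[0,1]$. Call this CDF $\widehat F$.

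The inverted matrices have unit diagonal, so the algorithm never divides by an estimated quantity. Its running time is polynomial in $n$, $H$ and $N$.

### 5.2 Error Bounds

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold, and*
$$8\ell\chi\sqrt H\,q^{b-1}\le1,\qquad m\ge4\log(Hn),\qquad n\ge4\ell^2mLB\,w^{\ell+b}.\tag{1}$$
*Then*
$$\mathbb E\|\widehat F-F\|_\infty\le\frac{140\,\ell\log(eN)}{\gamma^2}\Big(q^\ell+\frac1{\sqrt m}\Big).$$

The proofs for this section are in Appendix B. Tuning the parameters gives the following bound.

**Corollary 5.1.** *For $\epsilon\in(0,1/2)$, Algorithm 1 achieves $\mathbb E\|\widehat F-F\|_\infty\le\epsilon/4$ with*
$$n_\epsilon=\widetilde O\left(\frac{B\tau}{\epsilon^2}\Big(\frac{1+\chi\sqrt H}{\epsilon}\Big)^\kappa\right)$$
*trajectories.*

State ratios with error $H^{-1/2}$ are therefore as good as exact ones. With such ratios and bounded $B$ and $\tau$, the cost is polylogarithmic in $H$. Since $\tau=H$ is always valid, the cost is polynomial in $H$ even if the logs do not mix.

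Under the total variation form of the noise condition, $\chi$ need not be finite.

**Corollary 5.2 (No State Information).** *Suppose Assumption 1 holds, and the conditional laws of $S_{h+1}$ given any two values of $Y_h$ are within total variation $q_0\in(0,1)$. Let $\kappa_0=\log w/\log(1/q_0)$. Then Algorithm 1 with $\bar u_h\equiv1$ achieves $\mathbb E\|\widehat F-F\|_\infty\le\epsilon$ with $\widetilde O(H^{\kappa_0}\epsilon^{-2-5\kappa_0})$ trajectories.*

With $\bar u_h\equiv1$, the algorithm reads only the weights $w_h$ and the rewards. It therefore also applies when part of the state is hidden.

## 6 Off-Policy Risk Assessment

### 6.1 Simultaneous Guarantees

**Theorem 6.1.** *Under Assumptions 1 and 2, run Algorithm 1 on $2\lceil4\log(1/\delta)\rceil+1$ disjoint sets of $n_\epsilon$ trajectories. Let $\widehat F_{\rm med}$ be the pointwise median of the outputs. With probability at least $1-\delta$, simultaneously for all Lipschitz risk functionals $\rho$,*
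$$|\rho(\widehat F_{\rm med})-\rho(F)|\le L_\rho\,\epsilon.$$

**Remark 6.1 (Real-Valued Rewards).** Suppose rewards are nonnegative reals and $Z\le D$. Round each reward down to a multiple of $\eta/H$. The proofs use only that the reward at step $h$ is a function of $Y_h$, so they apply to the rounded return with $N\le1+HD/\eta$. This gives
$$F(t)-\epsilon\le\widehat F_{\rm med}(t)\le F(t+\eta)+\epsilon\quad\text{for all }t,$$
at a cost polylogarithmic in $1/\eta$. Rounding changes any distortion risk, including CVaR, by at most $\eta$. It changes the variance by at most $D\eta$.

### 6.2 Lower Bounds

With exact state ratios $u_h=d_h^\pi/d_h^\beta\le B$, the statistic $\sum_hu_h(S_h)w_hR_h$ is unbiased for the mean return and is at most $Bw$ times the logged return. For bounded returns, the mean thus needs $O(\epsilon^{-2})$ trajectories, with or without noise. The next theorem shows that this is special to the mean. In it we allow $q=1$, which makes Assumption 2 vacuous, and we then read $\epsilon^{-\kappa}$ as $\infty$.

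**Theorem 6.2 (Every Risk Other than the Mean).** *Let $\rho$ be a continuous functional of laws on $\{0,\dots,N-1\}$. Suppose it takes different values at two laws on $\{0,\dots,N-2\}$ that have the same mean. Let $w>1$ and $q\in(0,1]$. There are $c,\epsilon_0>0$, depending only on $\rho,w,q$, such that for all $H\ge2$ and $\epsilon\le\epsilon_0$, estimating $\rho(F)$ within $\epsilon$ with probability $3/4$ requires*
$$n\ge c\,\epsilon^{-2}\min\{w^H,\epsilon^{-\kappa}\}.$$
*This holds over fully observed MDPs that satisfy Assumptions 1 and 2, with $d_h^\pi=d_h^\beta$ for all $h$ and $\tau=\max\{1,1/\log w\}$.*

For $N\ge4$, the hypothesis covers the variance and CVaR at every level in $(0,1)$. So with exact ratios, assessing all Lipschitz risks costs no more than assessing the variance alone, up to logarithms. A second construction accounts for inexact ratios.

**Theorem 6.3 (Minimax Sample Complexity).** *Fix $w>1$, $q\in(0,1)$, $B\ge1$ and $\tau\ge\max\{1,1/\log w\}$, and treat them as constants. For $H\ge2$, $N\ge\max\{4,H+1\}$, $\chi\in[0,1]$ and $\epsilon\le\epsilon_0(w,q)$,*
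$$n^*(\epsilon)=\widetilde\Theta\left(\frac1{\epsilon^2}\min\left\{w^H,\Big(\frac{1+\chi\sqrt H}{\epsilon}\Big)^\kappa\right\}\right).$$

Finally, Assumption 2 conditions on the reward as well as on the state and action. This cannot be omitted.

**Proposition 6.1 (Mixing of States Is Not Enough).** *For every $H\ge2$ and $w>1$, there is a family of MDPs satisfying Assumption 1 in which the states are i.i.d. and independent of the actions, and on which sup-norm error $1/(5\sqrt H)$ with probability $3/4$ requires $n\ge w^H/2$.*

The proofs for this section are in Appendix C.

## 7 Discussion

For risk assessment, the curse of horizon has two sources. The first is the shift in state distributions, which also affects the mean and which state ratios correct. The second is dependence between distant rewards, which they do not correct. When transitions are noisy, the second source costs a factor $\epsilon^{-\kappa}$, up to logarithms, however long the horizon is. Several questions remain.

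**Reward Resolution.** We do not know whether the factor $\log N$ is necessary. Removing it would give a sup-norm bound for arbitrary real rewards, without the shift $\eta$ in Remark 6.1.

**Practical Estimators.** Rejection sampling and separate batches simplify the proofs but waste data. We have not optimized the logarithmic factors or evaluated the method empirically. A version with self-normalized weights and shared batches is the natural one to study.

**Models of the Return.** When the noise is weak, $\kappa$ is large, and Theorem 6.2 shows that only further information can help. It would be useful to know how much an approximate model of the conditional return distributions, as used in [7, 8], can shorten the windows.

## A Proofs for the Memory of the Return (Section 4)

Expectations in this appendix are under $\pi$. For a complex random variable $X$, write $\operatorname{Var}X=\operatorname{sd}(X)^2=\mathbb E|X-\mathbb EX|^2$. Define
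$$Q_hf=\mathbb E[f(Y_{h+1})\mid Y_h]-\mathbb Ef(Y_{h+1}).$$
Condition first on $S_{h+1}$, and apply Assumption 2 to real and imaginary parts. This gives
$$\|Q_hf\|_2\le q\operatorname{sd}(f).\tag{2}$$

### A.1 Proof of Lemma 4.1

For $l\le p$, define
$$\psi_{lp}=\sum_{r=l}^pG_{lr}(M^{-1})_{rp}.$$
Then $\psi_{pp}=1$. For $l<p$, we have $\psi_{lp}=g_{l+1}\psi_{l+1,p}-K_{lp}$ and $\mathbb E\psi_{lp}=(MM^{-1})_{lp}=0$.

Fix $p$. Put $v_p=g_p$ and $v_h=g_hQ_hv_{h+1}$ for $h<p$. We claim that, for $l<p$,
$$\mathbb E[\psi_{lp}\mid Y_{l+1}]=v_{l+1}-K_{lp},\qquad K_{lp}=\mathbb Ev_{l+1}.$$
The second identity follows from the first, because $\psi_{lp}$ is centered. The first is clear for $l=p-1$. If both hold at $l+1$, the Markov property gives $\mathbb E[\psi_{l+1,p}\mid Y_{l+1}]=Q_{l+1}v_{l+2}$, and the first identity follows at $l$.

Since $|g_h|=1$, inequality (2) gives $\operatorname{sd}(v_h)\le q^{p-h}s_p$. For $p-l\ge2$, the variable $Q_{l+1}v_{l+2}$ is centered, so
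$$|K_{lp}|=\big|\mathbb E[(g_{l+1}-\mathbb Eg_{l+1})\,Q_{l+1}v_{l+2}]\big|\le s_{l+1}q^{p-l-1}s_p.\qquad\blacksquare$$

We record two further bounds, valid for $l<p$:
$$\big\|\mathbb E[\psi_{lp}\mid Y_{l+1}]\big\|_2\le q^{p-l-1}s_p,\qquad |\psi_{lp}|\le|g_p-\mathbb Eg_p|+\frac{q}{\gamma}s_p.\tag{3}$$
The first was just proved. The second follows from the lemma and the identity $\psi_{lp}=G_{l,p-1}(g_p-\mathbb Eg_p)-\sum_{r=l}^{p-2}G_{lr}K_{rp}$.

### A.2 Proof of Lemma 4.2

Fix $j\ge1$. For $1\le h\le j$, let $f_h=\mathbb E[G_{h-1,j}\mid Y_h]$, and put $f_{j+1}=1$. Then $f_h=g_h\bar f_h$, where $\bar f_h=\mathbb E[f_{h+1}\mid Y_h]$. Let $a_h=\mathbb E|f_h|^2$ and $a_0=|\mathbb Ef_1|^2$. Note that $a_j=a_{j+1}=1$.

For $1\le h\le j$, we have $a_h=|\mathbb Ef_{h+1}|^2+\operatorname{Var}\bar f_h$, and $\operatorname{Var}\bar f_h\le q^2\operatorname{Var}f_{h+1}$ by (2). Also $a_1-a_0=\operatorname{Var}f_1$. Hence
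$$a_{h+1}-a_h\ge\gamma\operatorname{Var}f_{h+1}\qquad(0\le h\le j).\tag{4}$$

Taking standard deviations in $g_h\mathbb E\bar f_h=f_h-g_h(\bar f_h-\mathbb E\bar f_h)$ gives $s_h|\mathbb E\bar f_h|\le\operatorname{sd}(f_h)+\operatorname{sd}(\bar f_h)$. Together with (4), this yields
$$s_h^2a_h\le2\operatorname{Var}f_h+3\operatorname{Var}\bar f_h\le\frac3\gamma(a_{h+1}-a_{h-1}).$$
Since $a_h\ge a_{h-1}$, and $1+x\ge e^{3x/4}$ on $[0,1/3]$, we obtain $a_{h+1}\ge a_{h-1}e^{\gamma s_h^2/4}$.

Chain these inequalities over the even and the odd $h\in(i,j]$ and multiply:
$$a_ia_{i+1}\le\exp\Big(-\frac\gamma4\sum_{h=i+1}^js_h^2\Big).$$
Finally, $|M_{ij}|^2=|\mathbb Ef_{i+1}|^2\le a_i\le a_{i+1}$. $\blacksquare$

### A.3 Proof of Theorem 4.1

Let $c=\gamma/16$. Fix $i$ and write $x_j=\sum_{h=i+1}^js_h^2$. By Lemma 4.2 and $s_h\le1$,
$$\sum_{j\ge i}|M_{ij}|s_{j+1}^2\le e^c\sum_{j\ge i}(x_{j+1}-x_j)e^{-cx_{j+1}}\le\frac{e^c}{c}\le\frac{18}\gamma.$$
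The same argument run backwards gives $\sum_is_i^2|M_{ij}|\le18/\gamma$ for each $j$.

Let $U=\operatorname{diag}(s_{i+1})_{i=0}^H$ and $V=\operatorname{diag}(s_i)_{i=0}^H$. Since $|M_{ij}|\le1$, each row of $MU$ and each column of $VM$ has Euclidean norm at most $\sqrt{18/\gamma}$. By Cauchy–Schwarz, for any vectors $y,z$,
$$\Big|\sum_{i,j}y_is_iM_{ij}s_{j+1}z_j\Big|^2\le\Big(\sum_{i,j}|y_i|^2|M_{ij}|s_{j+1}^2\Big)\Big(\sum_{i,j}s_i^2|M_{ij}||z_j|^2\Big).$$
Thus $\|VMU\|_{\rm op}\le18/\gamma$.

By Lemma 4.1, we can write $K-\widetilde K=U\Lambda V$ with $|\Lambda_{ij}|\le q^{j-i-1}\mathbb 1\{j-i>\ell\}$. The absolute row and column sums of $\Lambda$ are at most $q^\ell/\gamma$, so $\|\Lambda\|_{\rm op}\le q^\ell/\gamma$. The resolvent identity reads
$$M-\widetilde M=MU\Lambda V\widetilde M.\tag{5}$$

Multiply (5) on the left by $V$, and note that $\|VMU\Lambda\|_{\rm op}\le18q^\ell/\gamma^2\le1/2$. It follows that each column of $V\widetilde M$ has norm at most $2\sqrt{18/\gamma}$, which is the second claim. Returning to (5),
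$$|M_{ij}-\widetilde M_{ij}|\le\sqrt{18/\gamma}\cdot\frac{q^\ell}{\gamma}\cdot2\sqrt{18/\gamma}=\frac{36q^\ell}{\gamma^2}.\qquad\blacksquare$$

## B Proofs for CDF Estimation (Section 5)

### B.1 An Auxiliary Lemma

Steps 2 and 3 of the algorithm each invert a random triangular matrix. One lemma handles both.

**Lemma B.1.** *Let $T$ and $\widehat T$ be strictly upper triangular matrices indexed by $\{0,\dots,d\}$. Suppose $T$ is deterministic, and $\widehat T$ has bounded entries and independent rows. Let $x$ and $\widehat x$ be the top rows of $(I-T)^{-1}$ and $(I-\widehat T)^{-1}$. Define*
$$\xi=(\widehat T-T)(I-T)^{-1},\qquad\mu_k=\sum_{i<k}|\mathbb E\xi_{ik}|,\qquad\sigma_k^2=\sum_{i<k}\operatorname{Var}\xi_{ik}.$$
*If $|x_k|\le a$ and $\mu_k+\sigma_k\le1/2$ for all $k$, then*
$$|\mathbb E\widehat x_k-x_k|\le2a\mu_k,\qquad\|\widehat x_k-x_k\|_2\le2a(\mu_k+\sigma_k).$$

*Proof.* The resolvent identity gives $\widehat x_k-x_k=\sum_{i<k}\widehat x_i\xi_{ik}$. Here $\widehat x_i$ depends only on the rows of $\widehat T$ above row $i$, and $\xi_{ik}$ depends only on row $i$. So the terms $\widehat x_i(\xi_{ik}-\mathbb E\xi_{ik})$ are centered and orthogonal.

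With $X=\max_i\|\widehat x_i\|_2$, we get $|\mathbb E\widehat x_k-x_k|\le X\mu_k$ and $\|\widehat x_k-x_k\|_2\le X(\mu_k+\sigma_k)$. In particular $X\le a+X/2$, so $X\le2a$. $\blacksquare$

### B.2 Proof of Theorem 5.1

**Step 1: Reduction to independent windows.** Consecutive windows taken from one trajectory are at least $\tau\log(eHn^2)$ steps apart. By the definition of $\tau$, separating one window from those before it costs at most $1/(Hn^2)$ in total variation. So, at a total cost of $1/n$, we may treat all windows of all trajectories as independent.

By a change of measure, a copy of window $j$ is accepted with probability at least $1/(Bw^{\ell+b})$. An accepted copy has the law $\mathbb P_j$ obtained by drawing $S_{t_j+1}\sim\bar d_{t_j+1}$ and then following $\pi$.

By (1), the expected number of accepted copies is at least $2\ell^2m$. By Chernoff's bound, the probability that some $j$ has too few is at most $He^{-m/4}\le1/n$. Hence, at an additive cost of $2/n$ in the expected error, we may assume that the batches consist of independent draws from the laws $\mathbb P_j$. The entries of $\widehat K$ are then independent.

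Fix $\lambda$ and put $\zeta=\ell\gamma^{-2}(q^\ell+m^{-1/2})$. We will show that
$$\mathbb E|\widehat\phi(\lambda)-\phi(\lambda)|\le132\,\zeta.\tag{6}$$
The left side is at most 2, so we may assume $\zeta\le1/48$. Then Theorem 4.1 applies, $|\widetilde M_{ij}|\le2$ for all $i,j$, and $\sqrt{\ell/m}\le\gamma/4$.

**Step 2: The effect of inexact ratios.** Fix $j$, and write $\mathbb E_j$ for expectation under $\mathbb P_j$. The density of $\mathbb P_j$ with respect to the target law is $1+f(S_{t_j+1})$, where $\mathbb E_\pi f=0$ and $\|f\|_2\le\chi$. If $t_j=0$, then $f=0$.

By the Markov property, the density of $(Y_p,\dots,Y_j)$ is $1+f_p(Y_p)$, where $f_p=\mathbb E_\pi[f\mid Y_p]$. By duality, (2) gives $\|f_{p+1}\|_2\le q\|f_p\|_2$. The first condition in (1) therefore yields, for $\max\{j-\ell,0\}<p\le j$,
$$\|f_p\|_2\le\alpha_p:=\frac{q^{\,p-j+\ell}}{8\ell\sqrt H}.$$

Let $\max\{j-\ell,0\}\le l<p\le j$. Since $\mathbb E_\pi\psi_{lp}=0$, the first bound in (3) gives
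$$|\mathbb E_j\psi_{lp}|=|\mathbb E_\pi[f_{l+1}\psi_{lp}]|\le\alpha_{l+1}q^{p-l-1}s_p=\alpha_ps_p.\tag{7}$$
Since $|g_p-\mathbb E_\pi g_p|\le2$, Cauchy–Schwarz gives $\mathbb E_j|g_p-\mathbb E_\pi g_p|^2\le s_p^2+2\alpha_ps_p\le(s_p+\alpha_p)^2$. The second bound in (3) then gives
$$\big(\mathbb E_j|\psi_{lp}|^2\big)^{1/2}\le s_p/\gamma+\alpha_p.\tag{8}$$

**Step 3: The error of one entry.** Apply Lemma B.1 on the index set $\{i,\dots,j\}$, with $T=I-M$ and $\widehat T=I-\widehat M^{ij}$. The inverse of this block of $M$ is the corresponding block of $I-K$, so we may take $a=1$.

For $l<p$, the variable $-\xi_{lp}$ is the average of $\psi_{lp}$ over batch $l$. By (7) and (8),
$$\mu_p\le\ell\alpha_ps_p\le\frac18,\qquad\sigma_p\le\sqrt{\frac\ell m}\Big(\frac{s_p}\gamma+\alpha_p\Big)\le\frac14+\frac1{32}.$$
So the lemma applies. At $p=j$, it shows that $\Delta_{ij}=\widehat K_{ij}-K_{ij}$ satisfies
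$$|\mathbb E\Delta_{ij}|\le\frac{q^\ell s_j}{4\sqrt H},\qquad\|\Delta_{ij}\|_2\le\frac{2s_j}{\gamma}\sqrt{\frac\ell m}+\frac{q^\ell}{\sqrt H}.\tag{9}$$

**Step 4: The error of stitching.** Apply Lemma B.1 with $T=\widetilde K$, $\widehat T=\widehat K$ and $a=2$. Now $\xi_{ik}=\sum_{j:\,1\le j-i\le\ell}\Delta_{ij}\widetilde M_{jk}$, and each $j$ occurs for at most $\ell$ values of $i$. By (9), Cauchy–Schwarz and Theorem 4.1,
$$\mu_k\le\frac{\ell q^\ell}{4\sqrt H}\sum_{j=1}^Hs_j|\widetilde M_{jk}|\le\frac{3\ell q^\ell}{\sqrt\gamma}.$$
Since the entries are independent,
$$\sigma_k^2\le\ell\sum_{j=1}^H\Big(\frac{8\ell s_j^2}{\gamma^2m}+\frac{2q^{2\ell}}H\Big)|\widetilde M_{jk}|^2\le\frac{576\,\ell^2}{\gamma^3m}+8\ell q^{2\ell}.$$
Thus $\mu_k+\sigma_k\le24\zeta\le1/2$, and the lemma gives $\|\widehat\phi_H-\widetilde M_{0H}\|_2\le96\zeta$. Theorem 4.1 gives $|\widetilde M_{0H}-\phi(\lambda)|\le36\zeta$. Projection onto the unit disc does not increase the distance to $\phi(\lambda)$, so (6) follows.

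**Step 5: Inversion.** The formula for $\widehat F_0$ gives exactly $F$ when $\phi$ replaces $\widehat\phi$. For $1\le k<N$,
$$\Big|\sum_{z=0}^te^{-\mathrm i\lambda_kz}\Big|\le\frac1{\sin(\pi k/N)}\le\frac N{2\min\{k,N-k\}}.$$
Summing (6) over $k$ yields $\mathbb E\|\widehat F_0-F\|_\infty\le132\,\zeta\log(eN)$.

Because $F$ is nondecreasing with values in $[0,1]$, neither the running maximum nor clipping increases the sup-norm error. Adding the term $2/n\le2\zeta$ from Step 1 completes the proof. $\blacksquare$

### B.3 Proof of Corollary 5.1

Put $\epsilon'=\gamma^2\epsilon/(1120\log(eN))$. Let $\ell$ be the least positive integer with $\ell q^\ell\le\epsilon'$, and take
$$b=1+\Big\lceil\frac{\log(1+8\ell\chi\sqrt H)}{\log(1/q)}\Big\rceil,\qquad m=\big\lceil(\ell/\epsilon')^2+4\log(Hn)\big\rceil.$$
The first two conditions in (1) hold, and the bound of Theorem 5.1 is at most $\epsilon/4$.

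We have $\ell=O(\log(1/\epsilon'))$. Since $w=q^{-\kappa}$,
$$w^\ell\le w(\ell/\epsilon')^\kappa,\qquad w^b\le w^2(1+8\ell\chi\sqrt H)^\kappa.$$
Both $m$ and $L$ depend on $n$ only logarithmically, so the third condition in (1) holds for an $n$ of the stated size. $\blacksquare$

### B.4 Proof of Corollary 5.2

We first recall why Assumption 2 holds. Let $Pf=\mathbb E_\pi[f(S_{h+1})\mid Y_h]$. The operator $P^*P$ is positive semidefinite and contracts oscillations by the factor $q_0$. For bounded, centered $f$ of unit norm, the spectral theorem and Jensen's inequality give
$$\langle f,P^*Pf\rangle^k\le\langle f,(P^*P)^kf\rangle\le q_0^k\operatorname{osc}(f).$$
Letting $k\to\infty$ gives $\|Pf\|_2^2\le q_0$. By density, Assumption 2 holds with $q=\sqrt{q_0}$. Each transition contracts total variation by $q_0$, so we may take $\tau=\max\{1,1/\log(1/q_0)\}$.

Choose $\ell$ and $m$ as in B.3, and let $b$ be the least integer with $H\ell^2m\,q_0^b\le\epsilon/2$. The algorithm uses at most $H\ell^2m$ accepted windows, and reads only their last $\ell$ rewards. In each window, the law of those steps is within $q_0^b$ of the target law.

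At a cost of $\epsilon/2$, we may therefore replace all of them by exact draws from the target law. Steps 2–5 of B.2 then apply with $f_p=0$. Finally,
$$m=\widetilde O(\epsilon^{-2}),\qquad w^\ell=\widetilde O(\epsilon^{-2\kappa_0}),\qquad w^b=\widetilde O\big((H/\epsilon^3)^{\kappa_0}\big),$$
which gives the stated sample size. $\blacksquare$

## C Proofs for Risk Assessment (Section 6)

### C.1 Proof of Theorem 6.1

Let $r$ be the number of runs. By Markov's inequality, each run has error above $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, a majority of the runs have error at most $\epsilon$, except with probability $e^{-r/8}\le\delta$. On that event the pointwise median, which is a CDF, is within $\epsilon$ of $F$. The Lipschitz property gives the claim. $\blacksquare$

### C.2 A Common Construction

In all lower bounds the actions are $\{0,1\}$. The target policy always plays 1, and the behavior policy plays 1 with probability $1/w$ in every state. We take $\bar u_h\equiv1$.

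We describe the dynamics through a sign $X_h\in\{\pm1\}$. To obtain a fully observed MDP, use the state space $\{1,\dots,2d\}$. At each step, label half of the states $+1$ and half $-1$, and draw $S_h$ uniformly among the states with label $X_h$. The joint law of the signs, actions and rewards does not depend on the labels. In particular, neither does $F$.

**Lemma C.1.** *Consider two models for the signs and rewards whose target values differ by more than $2\epsilon$. Suppose that for every $d$, some estimator using $n$ trajectories is $\epsilon$-accurate with probability $3/4$ under both models and all labelings. Then the two laws of the logged actions and rewards are at total variation distance at least $1/2$. In particular, their Kullback–Leibler divergence is at least $1/2$.*

*Proof.* Draw the labelings uniformly and independently across steps, and condition on all signs, actions and rewards. With probability at least $1-Hn^2/d$, no two trajectories visit the same state at the same step. Given this event, the states at each step form a uniform tuple of distinct elements, by symmetry, independently across steps.

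So the law of the data is within $Hn^2/d$ of the product of the action–reward law and a fixed law. The estimator provides a test with both error probabilities at most $1/4$. The action–reward laws are therefore at distance at least $1/2-2Hn^2/d$. Let $d\to\infty$, and apply Pinsker's inequality for the last claim. $\blacksquare$

A *carry step* is a transition in which $X_{h+1}$ has conditional mean $qA_hX_h$ given $Y_h$. Under $\pi$, if $X_h$ has mean $a$, then
$$\operatorname{Var}\mathbb E[X_{h+1}\mid Y_h]=q^2(1-a^2)\le q^2\operatorname{Var}X_{h+1}.$$
The state $S_{h+1}$ depends on the past only through its sign, so carry steps satisfy Assumption 2.

In C.3 and C.4, action 0 always leads to a fresh uniform state. The total variation in the definition of $\tau$ is then at most $w^{-(k-1)}$, so $\tau=\max\{1,1/\log w\}$ is valid.

### C.3 Proof of Theorem 6.2

**A path of laws.** Identify measures on the nonnegative integers with their generating polynomials, so that products are convolutions. Let $\nu_0,\nu_1$ be the two laws in the hypothesis. By continuity, we may mix both with a little of the uniform law, and so assume that both charge every point of $\{0,\dots,N-2\}$.

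Again by continuity, there is $\eta\in(0,1/2)$ such that, with $y(z)=1-\eta+\eta z$,
$$\Gamma:=|\rho(\nu_1y)-\rho(\nu_0y)|>0.$$
Since the means agree, $\nu_1-\nu_0$ is divisible by $(z-1)^2$. Thus $\alpha=(\nu_1-\nu_0)y/(z-1)$ is a polynomial of degree at most $N-2$ with $\alpha(1)=0$.

Put $\nu_t=(1-t)\nu_0+t\nu_1$. Choose $c_0>0$ so that $\nu_t\pm c_0\alpha$ are laws for all $t\in[0,1]$. By construction,
$$\nu_{t+x}\,y=\nu_t\,y+x(z-1)\alpha.\tag{10}$$

Let $x=1/\lfloor\Gamma/(3\epsilon)\rfloor$. For small $\epsilon$, we have $3\epsilon/\Gamma\le x\le6\epsilon/\Gamma$. By the triangle inequality, some $t\in\{0,x,\dots,1-x\}$ satisfies
$$|\rho(\nu_{t+x}y)-\rho(\nu_ty)|\ge\Gamma x\ge3\epsilon.$$
Let $k$ be the largest integer in $[2,H]$ with $c_0\eta q^{k-1}\ge x$. It exists for small $\epsilon$.

**The two models.** Let $X_1$ be uniform, and let every transition be a carry step. All states are then uniform under both policies. For $\theta\in[0,1]$, draw
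$$R_1\sim\nu_t+c_0X_1\alpha,\qquad R_k\sim\operatorname{Bernoulli}\big(\eta(1+\theta A_kX_k)\big),$$
and set the other rewards to zero.

Given the actions, $X_1$ and $X_k$ are centered, with correlation $q^{k-1}A_1\cdots A_{k-1}$. So the conditional law of $(R_1,R_k)$ is
$$\nu_t\otimes y+c_0\eta\theta q^{k-1}A_1\cdots A_k\;\alpha\otimes(z-1).$$
Compare $\theta=0$ with $\theta=x/(c_0\eta q^{k-1})$. By (10), the target return laws are $\nu_ty$ and $\nu_{t+x}y$, whose risks differ by at least $3\epsilon$.

**Indistinguishability.** The likelihood ratio of one trajectory's actions and rewards equals 1 unless $A_1=\dots=A_k=1$, an event of probability $w^{-k}$. On that event it is within $x/(c_0\eta)$ of 1, because $c_0|\alpha|\le\nu_t$ coefficientwise and both coefficients of $y$ are at least $\eta$.

Bounding the Kullback–Leibler divergence by the chi-square divergence, Lemma C.1 gives
$$n\,w^{-k}\Big(\frac{x}{c_0\eta}\Big)^2\ge\frac12.$$
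Hence $n\ge c\,w^k/\epsilon^2$. Either $k=H$, or $q^k<x/(c_0\eta)$. In the second case $q<1$ and $w^k=q^{-k\kappa}\ge c'\epsilon^{-\kappa}$. $\blacksquare$

### C.4 Proof of Theorem 6.3

**Upper bound.** Corollary 5.1 and Markov's inequality give the second term of the minimum. For the first term, accept each whole trajectory with probability $\prod_h(w_h/w)$. This produces exact target returns at rate $w^{-H}$. The empirical CDF of $r$ such returns has error above $\epsilon$ with probability at most $2e^{-2r\epsilon^2}$ [11]. So $O(w^H/\epsilon^2)$ trajectories suffice.

**Lower bound.** Apply Theorem 6.2 to $\rho(F)=F(0)$ on $\{0,1,2,3\}$. This gives
$$n^*(\epsilon)\ge c\,\epsilon^{-2}\min\{w^H,\epsilon^{-\kappa}\}.\tag{11}$$
Put $\Xi=\chi\sqrt H/(68\epsilon)$, and let $k$ be the largest integer in $[2,H]$ with $\sqrt k\,q^{-k}\le\Xi$. If there is none, then $\Xi$ is bounded and (11) suffices.

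Otherwise, divide the horizon into $J=\lfloor H/k\rfloor$ independent blocks of length $k$. Leftover steps have fresh uniform states and no reward. Within a block, number the steps $1,\dots,k$, and use the following dynamics.

- The sign $X_1$ is uniform, and $X_2$ has conditional mean $A_1\chi/2$.
- The remaining transitions within the block are carry steps.
- The only reward is $R_k\sim\operatorname{Bernoulli}\big((1+\theta A_kX_k)/2\big)$.

Under $\pi$, every transition is either a carry step or independent of the past, so Assumption 2 holds. The means of each sign under the two policies satisfy $0\le a_\beta\le a_\pi\le\chi/2$. Hence
$$\|d_h^\beta/d_h^\pi-1\|_{L^2(d_h^\pi)}^2=\frac{(a_\pi-a_\beta)^2}{1-a_\pi^2}\le\chi^2.$$

The target return is $\operatorname{Bin}(J,(1+x)/2)$, where $x=\theta\chi q^{k-2}/2$. We compare $x=0$ with $x=24\epsilon/\sqrt J$. The second value is attained by some $\theta\le1$, by the choice of $k$ and the bound $J\ge H/(2k)$.

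Let $r=\lceil(J-1)/2\rceil$. We use two standard facts:
$$\frac{d}{dp}\mathbb P\big(\operatorname{Bin}(J,p)\le r\big)=-J\binom{J-1}{r}p^r(1-p)^{J-1-r},\qquad 2^{1-J}\binom{J-1}{r}\ge\frac1{2\sqrt J}.\tag{12}$$
For $p=(1+v)/2$ with $0\le v\le J^{-1/2}$,
$$p^r(1-p)^{J-1-r}\ge2^{1-J}(1-v^2)^{J-1-r}\ge2^{-J}.$$
So for $\epsilon\le1/24$, the two CDFs differ at $r$ by at least $x\sqrt J/8=3\epsilon$.

In the logs, the reward of a block is a fair coin given the actions, unless all $k$ of its actions equal 1. The divergence between the two action–reward laws is thus at most $nJw^{-k}x^2=576\,nw^{-k}\epsilon^2$. Lemma C.1 gives $n\ge w^k/(1152\,\epsilon^2)$.

Either $k=H$, or $\sqrt{k+1}\,q^{-k-1}>\Xi$. Since $k\le\log\Xi/\log(1/q)$, the second case gives $w^k\ge c\,\Xi^\kappa/(\log\Xi)^{\kappa/2}$. Combining this with (11) proves the theorem. $\blacksquare$

### C.5 Proof of Proposition 6.1

Let the signs be i.i.d. uniform regardless of the actions, so that the states are i.i.d. uniform. For $\theta\in\{\pm1\}$, put $X'_1=1$ and $X'_{H+1}=\theta$, and put $X'_h=X_h$ for $2\le h\le H$. If $A_h=1$, let $R_h=\mathbb 1\{X'_h\ne X'_{h+1}\}$. If $A_h=0$, let $R_h$ be an independent fair coin.

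The vector of sign changes is uniform on $\{0,1\}^H$ subject to a parity determined by $\theta$. Any proper subset of its coordinates is uniform. So the conditional law of the rewards given the actions does not depend on $\theta$, unless all $H$ actions equal 1. The two action–reward laws are therefore within total variation $nw^{-H}$.

The target return is $\operatorname{Bin}(H,1/2)$, conditioned to be even in one model and odd in the other. At $r=\lceil(H-1)/2\rceil$, the two CDFs differ by
$$2^{1-H}\Big|\sum_{i=0}^r(-1)^i\binom Hi\Big|=2^{1-H}\binom{H-1}{r}\ge\frac1{2\sqrt H},$$
using the second fact in (12). This exceeds $2/(5\sqrt H)$, so Lemma C.1 gives $nw^{-H}\ge1/2$. $\blacksquare$
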